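# Nonparametric Identification of Preferences, Wealth and Credit Limits from a Continuous-Time Euler Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

One cross section of consumption and a randomly assigned windfall can identify the joint distribution of discount rates, risk aversion and unobserved wealth. This remains true when credit constraints are heterogeneous and of unknown form, and when consumption has an independent additive error of unknown distribution. Households are impatient, have CRRA utility, and satisfy the continuous-time Euler equation with asymptotically linear consumption. The interest rate and a risky, irreducible, finite-state income process are known, and the generator of that process is diagonalizable with real eigenvalues. Windfalls may vary over an arbitrarily short interval, but must be large enough for every household to dissave. The result holds for all but countably many interest rates, and for every compactly supported distribution of types that avoids an explicit null set. Under a further spectral condition, the distribution of the whole state-contingent consumption function over the dissaving range is identified. With $N$ income states, one scalar instrument then identifies $N+3$ random coefficients. The results apply to the Huggett model with household-specific borrowing limits. A minimum distance estimator is shown to be consistent.

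**Keywords:** Nonlinear random coefficients, Euler equation, borrowing constraints, measurement error, completeness.

## 1 Introduction

A household that spends freely may be impatient, or tolerant of risk, or richer than the data show, or confident that it can borrow. Structural models of consumption need the joint distribution of these traits, and economic theory says little about its shape.

Hoderlein, Nesheim and Simoni (2015), hereafter HNS, treat such traits as nonparametric random coefficients. They derive an integral equation that links the density of the coefficients to the density of the data, and they show how to invert it. Their method requires a known structural function, observed endogenous states and a parametric error. Identification is reduced to a completeness condition, to be checked in each application. In the consumption example they work out, with constant absolute risk aversion, the condition fails.

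This paper asks what the Euler equation that motivates their work can identify when the rest of the household's problem is unknown. Consider the standard continuous-time model (Achdou et al., 2022). Income follows a Markov chain with values $y_1,\dots,y_N$ and generator $\Lambda$, and wealth $a$ earns interest $r$. A household has discount rate $\rho>r$ and constant relative risk aversion (CRRA) $\gamma$. Where no friction is active, its consumption function solves

$$c_i'(a)\,s_i(a)=\frac{c_i(a)}{\gamma}\left[r-\rho+\sum_{i'}\Lambda_{ii'}\left(\frac{c_{i'}(a)}{c_i(a)}\right)^{-\gamma}\right],\qquad s_i(a)=ra+y_i-c_i(a). \tag{1.1}$$

Equation (1.1) has an $N$-dimensional family of solutions. The one a household follows depends on what awaits it at low wealth: a credit limit, a higher borrowing rate, bankruptcy, or help from relatives. Because the household is impatient, these prospects matter at every level of wealth. Restricting the sample to currently unconstrained households, as in Zeldes (1989), does not remove them from the level of consumption.

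I leave the choice of solution unrestricted and household specific. The econometrician observes only the current income state, a windfall $Z$, and consumption with error. Lottery prizes, as in Fagereng, Holm and Natvik (2021), are the leading example of $Z$.

The results require a known interest rate and a known risky income process, compactly supported heterogeneity, asymptotically linear consumption, and windfalls large enough that all households dissave. Countably many interest rates and a null set of types are excluded. Sections 3 and 4 state these conditions precisely. Under them the paper makes four contributions.

First, the joint distribution of the discount rate, risk aversion, unobserved wealth and an index of access to credit is identified. So is the distribution of the measurement error, with no moment or location restriction (Theorem 1).

Second, under a condition on the eigenvalues and eigenvectors of $\Lambda$, the distribution of the entire solution of (1.1) is identified (Theorem 2). One outcome and one instrument then identify $N+3$ continuously distributed coefficients.

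Third, when the friction is a household-specific borrowing limit, every compactly supported joint density of preferences, wealth and limits is identified (Corollary 1).

Fourth, a minimum distance estimator that never estimates the error distribution is consistent (Theorem 3).

Earlier work on nonparametric Euler equations, such as Chen et al. (2014) and Escanciano et al. (2021), identifies preferences that are common to all households. Alan and Browning (2010) estimate heterogeneous preferences from panel data under a parametric specification. Tryphonides (2020) obtains set identification of preferences under financial constraints.

In the random coefficients literature, the linear model is well understood; see Beran and Hall (1992), Hoderlein, Klemelä and Mammen (2010) and Masten (2018). Fox and Gandhi (2009, 2011) allow general analytic response functions, with finitely or countably many types. For arbitrary distributions in nonlinear models, the most general uniqueness theorem I know is Theorem 1.8 of Mazzucchelli, Salo and Tzou (2023). With a scalar outcome, its rank condition requires $\dim\theta\le 1+\dim Z$, so here it would allow two coefficients.

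The closest idea is in Gaillac and Gautier (2021). They show that algebraically independent transforms of one regressor can identify many coefficients in a *linear* model. Here the Euler equation generates such transforms itself, as powers of the windfall. The model is nonlinear, however, and the exponents depend on the unobserved type. The main new step turns that dependence into a source of information (Proposition 2).

The proofs also use Poincaré's linearization of a differential equation at a sink (Arnold, 1988, Chapter 5) and the uniqueness of Laplace transforms, familiar from Elbers and Ridder (1982). Asymptotic linearity of consumption is known (Achdou et al., 2022; Ma and Toda, 2021). A fractional power correction appears in the closed form of Park (2006) for the riskless case.

## 2 A Roadmap

Put $\xi=\gamma/(\rho-r)$ and $m=r+1/\xi$. After a large windfall $z$, consumption has the expansion

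$$mz+\eta+(1+\gamma)\,b(\xi)\,z^{-1}+B_1z^{-\xi r}+\cdots. \tag{2.1}$$

The constant $\eta$ is $m$ times initial financial and human wealth. The next term is the effect of income risk, and $b$ is a known function. The last term reflects frictions at low wealth. Wealth falls at rate $1/\xi$, so the household meets them after a time of about $\xi\log z$. Discounting over that time gives $z^{-\xi r}$.

Ignore measurement error for the moment, and expand $\mathbb E[f(C/z)\mid Z=z]$ for a smooth function $f$. A typical term is the expectation of

$$f^{(p)}(m)\times B_1^k\times(\text{a polynomial in }\eta\text{ and }\gamma)\times z^{-p-j-k\xi r}.$$

When $k=0$, the exponent is the same for everyone, and terms with the same $p+j$ are confounded. When $k\ge1$, the exponent is a one-to-one function of $\xi$. The dependence on $z$ then sorts households by $\xi$, which leaves the derivatives of $f$ free to separate the values of $p$. We obtain moments conditional on $\xi$, as if $\xi$ were observed. These form a triangular system for all mixed moments of $(\eta,\gamma,B_1)$ that involve $B_1$.

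The unknown friction therefore supplies identifying variation. It also separates wealth from measurement error. Wealth shifts the curve (2.1) horizontally and the error shifts it vertically, and the term in $B_1$ distinguishes the two shifts. Finally, consumption is analytic in $z$, so data on a short interval determine the behavior at infinity.

Section 3 presents the model, Section 4 the identification results and Section 5 the estimator. Proofs are in Appendix A.

## 3 The structural model

I write $r-\Lambda$ for $rI-\Lambda$ and $\mathbf 1$ for the vector of ones. For $k\in\mathbb N^N$, where $\mathbb N$ includes zero, $w^k$, $k!$ and $|k|$ have their usual multi-index meanings. The coefficient of $x^jw^k$ in a power series $U$ is $[x^jw^k]U$.

**Assumption 1.** *The interest rate $r>0$, the income vector $y\in\mathbb R^N$ and the generator $\Lambda$ are known. The vector $y$ is not constant. The matrix $\Lambda$ is irreducible and diagonalizable with real eigenvalues.*

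Every irreducible reversible chain qualifies, including two-state and birth–death chains. Denote the eigenvalues of $r-\Lambda$ by
$$r=\zeta_1<\zeta_2\le\dots\le\zeta_N,$$
with real eigenvectors $e_1=\mathbf 1,e_2,\dots,e_N$. Human wealth is $h=(r-\Lambda)^{-1}y$.

**Assumption 2.** *The interest rate is not a rational linear combination of the eigenvalues of $\Lambda$.*

For a given income process this excludes countably many values of $r$.

Fix $z_0>0$, and let $W$ denote wealth before the windfall.

**Definition 1.** *A type is $\theta=(\rho,\gamma,W,c)$, with $\rho>r$, $\gamma>0$ and $W\in\mathbb R$, where $c:[W+z_0,\infty)\to(0,\infty)^N$ is a continuously differentiable solution of (1.1) such that, for every $i$,*
$$s_i(a)<0\ \text{ for all }a\ge W+z_0,\qquad \lim_{a\to\infty}c_i(a)/a=m.$$

Nothing is assumed about preferences, budget sets or behavior below $W+z_0$. A solution of (1.1) with $s_i<0$ is determined by its initial value. I therefore identify a type with the point $(\rho,\gamma,W,c(W+z_0))\in\mathbb R^{N+3}$, and write $\mathcal O$ for the set of types.

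The population consists of the households currently in one given income state $o$. Their structural function is $\varphi(z,\theta)=c_o(W+z)$.

**Assumption 3.** *We observe $(C,Z)$, where $C=\varphi(Z,\theta)+\varepsilon$ and $\theta$, $Z$, $\varepsilon$ are mutually independent. The distribution $\mu$ of $\theta$ has compact support in $\mathcal O$. The support of $Z$ is an infinite compact subset of $(z_0,\infty)$.*

The distribution $P_\varepsilon$ of the error is unknown and arbitrary. The components of $\theta$ may be dependent in any way. In particular, wealth may reflect past choices. In HNS this endogeneity is handled by conditioning on wealth, whereas here wealth is one of the random coefficients.

**Example 1 (Household-specific borrowing limits).** In the continuous-time version of Huggett (1993), the household solves

$$v_i(a)=\sup\ \mathbb E\int_0^\infty e^{-\rho t}u(c_t)\,dt\quad\text{subject to}\quad \dot a_t=ra_t+y_{i_t}-c_t,\quad a_t\ge-\ell,$$

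starting from $(a_0,i_0)=(a,i)$, with $u'(c)=c^{-\gamma}$. Let $(\rho,\gamma,W,\ell)$ range over a compact set $\mathcal K$ on which $\rho>r$, $\gamma>0$ and $r\ell<\min_iy_i$. Lemma 1 below shows that this model fits Definition 1 when $z_0$ is large enough.

## 4 Identification of the distribution of parameters

Define

$$\Sigma_i=\sum_{i'}\Lambda_{ii'}(h_{i'}-h_i)^2,\qquad b(\xi)=-\frac m2\left[(r-1/\xi-\Lambda)^{-1}\Sigma\right]_o,\qquad \eta=m(W+h_o).$$

By Assumption 1, $\Sigma$ is nonnegative and nonzero. For $\xi>1/r$ the inverse matrix above has positive entries, so $b(\xi)<0$. Hence $b$ is a nonzero rational function, and the set

$$\mathcal X=\{\xi>0:\ \xi\,k\cdot\zeta\in\mathbb Z\setminus\{0\}\text{ for some }k\in\mathbb Z^N\}\ \cup\ \{\xi>0:\ b(\xi)=0\}$$

is countable. The first result makes (2.1) exact.

**Proposition 1 (Expansion).** *Let Assumption 1 hold and let $\Theta\subset\mathcal O$ be compact.*

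*(i) The set $\mathcal O$ is open, and $\varphi$ is real analytic on $(z_0,\infty)\times\mathcal O$. As $z\to\infty$, $\varphi(z,\theta)-mz\to\eta$ uniformly on $\Theta$.*

*(ii) Every $\xi^\circ\notin\mathcal X$ has a neighborhood $J$ such that, for all $\theta\in\Theta$ with $\xi\in J$ and all $z$ above a common threshold,*

$$\varphi(z,\theta)=mz+U\big(z^{-1},z^{-\xi\zeta_1},\dots,z^{-\xi\zeta_N}\big),\qquad U(x,w)=\eta+\sum_{(j,k)\ne0}u_{jk}\,B^kx^jw^k. \tag{4.1}$$

*For these types, $U$ is holomorphic and uniformly bounded on a common polydisc, and $B\in\mathbb R^N$ is bounded and continuous in $\theta$. The vector $B$ depends only on $(\rho,\gamma)$ and on $c(a)$ for large $a$. Moreover, $(\rho,\gamma,W,B)$ determines $\theta$.*

*(iii) For fixed $\xi$, the coefficient $u_{jk}$ is a polynomial in $(\gamma,W)$ of degree at most $j$ in $\gamma$. We have $U(0,w)=\eta+\sum_l (e_l)_oB_lw_l$. There are numbers $d_1,d_2$, depending only on $\xi$, such that*

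$$U(x,w_1,0,\dots,0)=\eta+B_1w_1+x\left[(1+\gamma)b(\xi)+(d_1-\xi rW)B_1w_1+d_2B_1^2w_1^2\right]+O(x^2). \tag{4.2}$$

*(iv) The types with $\xi\in\mathcal X$ or $B_1=0$ form a Lebesgue null subset of $\mathcal O$.*

Call a type *regular* if $\xi\notin\mathcal X$ and $B_1\neq0$. Call $\mu$ regular if it gives probability one to regular types. By (iv), every distribution with a density is regular, although a density is not required. I call $B_1$ the *credit index*, for a reason given in Lemma 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $(\mu,P_\varepsilon)$ and $(\tilde\mu,\tilde P_\varepsilon)$ satisfy Assumption 3 and generate the same distribution of $(C,Z)$, and that $\mu$ is regular. Then $\tilde P_\varepsilon=P_\varepsilon$, the distribution $\tilde\mu$ is regular, and $(\rho,\gamma,W,B_1)$ has the same joint distribution under $\mu$ and $\tilde\mu$.*

Regularity is required only of the true distribution. Some income risk is necessary. If $y$ is constant and $c_1=\dots=c_N$, then (1.1) involves preferences only through $\xi$, and the model has the single-index failure that HNS find in their example.

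**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that $\zeta_1,\dots,\zeta_N$ are linearly independent over the rationals and that $(e_l)_o\ne0$ for every $l$. Then $\tilde\mu=\mu$.*

For $N=2$ the additional conditions follow from Assumptions 1 and 2. For any $N$, they hold for almost every birth–death chain in which $o$ is an end state.[^1]

[^1]: Such a chain has simple eigenvalues, which are therefore analytic in the transition rates, and its eigenvectors do not vanish at the end states. With symmetric rates of widely different magnitudes on successive edges, all much larger than $r$, the $\zeta_l$ have widely different magnitudes. So no rational relation holds identically in the rates, and each holds only on a null set.

Theorem 2 proves the injectivity condition (4.5) of HNS for compactly supported densities on $\mathcal O$. The unknown is a function of $N+3$ variables, and the data are a function of two. The theorem also covers states that are never observed. For example, data on employed households identify the distribution of the fall in consumption they would experience on losing their jobs, at any wealth above $W+z_0$.

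### 4.1 Separating the exponents

Both theorems rest on the following statement, which does not involve the Euler equation. Call $k\in\mathbb N^N\setminus\{0\}$ *isolated* if no other $k'\in\mathbb N^N$ has $k'\cdot\zeta=k\cdot\zeta$.

**Proposition 2 (Separation).** *Let $\nu$ be a finite signed measure, and let $\xi>0$ and $Y_z$ be measurable functions. Put $m=r+1/\xi$ and fix $\xi^\circ\notin\mathcal X$. Suppose that for all large $z$:*

*(a) $\int f(Y_z)\,d\nu=0$ for every bounded Borel function $f$;*

*(b) $Y_z-mz$ is bounded, uniformly in $z$;*

*(c) on the set where $\xi$ is near $\xi^\circ$, $Y_z=mz+U(z^{-1},z^{-\xi\zeta_1},\dots,z^{-\xi\zeta_N})$, where $U$ has measurable coefficients and is holomorphic and uniformly bounded on a fixed polydisc.*

*Then for every isolated $k$, every $j\ge0$ and every $p\ge1$, there is a neighborhood $J$ of $\xi^\circ$ such that*

$$\int_{\{\xi\in A\}}[x^jw^k]\,U^p\,d\nu=0\qquad\text{for all Borel sets }A\subset J.$$

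For these coefficients, the arguments $x,w_1,\dots,w_N$ act as separate instruments and $\xi$ acts as an observed covariate.

### 4.2 Borrowing limits

**Lemma 1.** *Let Assumption 1 hold in Example 1.*

*(i) If $z_0$ is large enough, the parameters in $\mathcal K$ generate types that lie in a compact subset of $\mathcal O$.*

*(ii) For fixed $(\rho,\gamma)$ with $\xi\notin\mathcal X$, the credit index $B_1$ is strictly increasing in $\ell$.*

*(iii) If in addition $\rho>r(1+\gamma)$, then $B_1<0$.*

**Corollary 1.** *In Example 1, let Assumptions 1–3 hold, with $z_0$ as in Lemma 1. Suppose that the true distribution of $\xi$ has no atoms, and that at least one of the following holds:*

*(a) the conditional distribution of $\ell$ given $(\rho,\gamma)$ has no atoms;*

*(b) $\rho>r(1+\gamma)$ almost surely.*

*Then the joint distribution of $(\rho,\gamma,W,\ell)$ and the distribution of $\varepsilon$ are identified, among all distributions on $\mathcal K$ and all error distributions.*

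Every Lebesgue density on $\mathcal K$ is covered by case (a). Case (b) allows mass points in the limit, such as a group of households that cannot borrow at all.

## 5 Estimation

Let $(C_i,Z_i)$, $i\le n$, be an i.i.d. sample, and let $\Theta\subset\mathcal O$ be a known compact set containing the support of $\mu$. For a probability measure $\tilde\mu$ on $\Theta$, define

$$\hat\Phi(\omega,\tau)=\frac1n\sum_{i=1}^ne^{\mathrm i\omega C_i+\mathrm i\tau Z_i},\qquad \hat\Psi_{\tilde\mu}(\omega,\tau)=\frac1n\sum_{i=1}^n\int e^{\mathrm i\omega\varphi(Z_i,\theta)+\mathrm i\tau Z_i}\,d\tilde\mu(\theta).$$

At $\tilde\mu=\mu$, the population versions differ by the characteristic function of $\varepsilon$, which does not depend on $\tau$. Cross-multiplication removes this factor, as in Gassiat, Le Corff and Lehéricy (2022). Let $\hat\mu$ minimize

$$\int_{[-1,1]^2}\left|\hat\Phi(\omega,\tau)\hat\Psi_{\tilde\mu}(\omega,0)-\hat\Phi(\omega,0)\hat\Psi_{\tilde\mu}(\omega,\tau)\right|^2d\omega\,d\tau. \tag{5.1}$$

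Evaluating $\varphi$ requires only that (1.1) be integrated forward from an initial value.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\mu$ be regular. Almost surely, the distribution of $(\rho,\gamma,W)$ under $\hat\mu$ converges weakly to its true distribution. Under the additional conditions of Theorem 2, $\hat\mu\to\mu$ weakly, almost surely.*

I claim no rate of convergence. The proofs use analytic continuation and Laplace inversion, so slow rates should be expected. The results also leave open the discrete-time model, windfalls too small to make every household dissave, and whether the exceptional interest rates and types can be admitted.

## A Proofs

### A.1 Proof of Proposition 1

*Step 1: change of variables.* For large $a$ put $x=1/a$ and $V=c-m(a\mathbf 1+h)$. Then

$$xc_i=m+x(mh_i+V_i),\qquad xs_i=-1/\xi+x(y_i-mh_i-V_i),$$

and $\Delta_{ii'}:=c_{i'}-c_i=m(h_{i'}-h_i)+V_{i'}-V_i$. By the binomial series, the right side of (1.1) equals $-c_i/\xi-(\Lambda c)_i+xQ_i$, where

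$$Q_i=\sum_{i'}\Lambda_{ii'}\sum_{n\ge2}\frac1\gamma\binom{-\gamma}{n}x^{n-2}\,\Delta_{ii'}^n\,(xc_i)^{1-n}.$$

Using $c_i'=m+V_i'$, $m-1/\xi=r$ and $(r-\Lambda)h=y$, equation (1.1) becomes

$$aV_i'=\frac{((r-\Lambda)V)_i+xQ_i}{-1/\xi+x(y_i-mh_i-V_i)}=:-\xi((r-\Lambda)V)_i+xG_i(x,V). \tag{A.1}$$

The function $G$ is analytic in $(x,V,\xi,\gamma)$ for bounded $V$ and small $x$, and

$$G_i(0,V)=-\frac{\xi(1+\gamma)}{2m}\sum_{i'}\Lambda_{ii'}\Delta_{ii'}^2-\xi^2(y_i-mh_i-V_i)((r-\Lambda)V)_i. \tag{A.2}$$

The polynomial $\gamma^{-1}\binom{-\gamma}{n}$ has degree $n-1$, and it multiplies $x^{n-1}$ in $xQ_i$. Hence, for fixed $\xi$, the coefficient of $x^j$ in $xG$ is a polynomial in $\gamma$ of degree at most $j$.

*Step 2: proof of (i).* For any type, $xV\to0$ by Definition 1. Thus $|xQ|=O(x(1+|V|)^2)=o(1)(1+|V|)$, and

$$aV'=-\xi(r-\Lambda)V+o(1)(1+|V|).$$

In the inner product that makes $e_1,\dots,e_N$ orthonormal, $\langle V,(r-\Lambda)V\rangle\ge r|V|^2$. It follows that $V\to0$.

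By (A.1), once $a$ is large, the ball $|V|\le1$ is forward invariant and solutions in it tend to zero uniformly. This holds locally uniformly in $(\xi,\gamma)$, and such solutions have $c_i>0$ and $s_i<0$. Each type enters the interior of this ball. By continuous dependence, so do the solutions with nearby parameters and initial values. Hence $\mathcal O$ is open, and $V\to0$ uniformly on $\Theta$. Finally, (1.1) is an analytic differential equation on the region $c_i>0$, $s_i<0$, so $\varphi$ is analytic.

*Step 3: linearization.* We seek $H(x,w)=\sum H_{jk}x^jw^k$ with $H(0,w)=\sum_lw_le_l$ and

$$-\Big(x\partial_x+\xi\sum_l\zeta_lw_l\partial_{w_l}\Big)H=-\xi(r-\Lambda)H+xG(x,H).$$

The equation holds at $x=0$. For $j\ge1$ it reads

$$\big(\xi(r-\Lambda)-j-\xi\,k\cdot\zeta\big)H_{jk}=[x^jw^k]\,xG(x,H). \tag{A.3}$$

The matrix on the left has eigenvalues $\xi\zeta_l-j-\xi k\cdot\zeta$. They are nonzero at $\xi^\circ\notin\mathcal X$ and tend to $-\infty$ as $j+|k|\to\infty$. So the inverses are bounded uniformly in $(j,k)$ and in $\xi$ in a neighborhood $J$ of $\xi^\circ$.

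Use the norm $\sum|H_{jk}|\delta^{j+|k|}$. Because of the factor $x$ on the right of (A.3), the map defined by (A.3) has Lipschitz constant $O(\delta)$ on a fixed small ball. For small $\delta$ it is a contraction of that ball. This gives a holomorphic solution $H$ that is bounded uniformly in the parameters and continuous in them.

Since $\partial_wH(0,0)$ is invertible, $(x,w)\mapsto(x,H(x,w))$ is a diffeomorphism near the origin, on a neighborhood of uniform size. By Step 2, all types in $\Theta$ with $\xi\in J$ are in its range at a common value of $a$. Uniqueness for (A.1) gives, from that value on,

$$V(a)=H\big(a^{-1},B_1a^{-\xi\zeta_1},\dots,B_Na^{-\xi\zeta_N}\big) \tag{A.4}$$

for a unique $B\in\mathbb R^N$, bounded and continuous in the type. The recursion (A.3) determines $H$, so $B$ does not depend on the choice of $J$ or $\Theta$. Conversely, $(\rho,\gamma,B)$ determines $c$ for large $a$, and hence on its whole domain.

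*Step 4: proof of (ii)–(iv).* Substituting $a=W+z$ in (A.4), and now writing $x=1/z$, gives (4.1) with

$$U(x,w)=\eta+H_o\Big(\frac{x}{1+Wx},\ \big(B_lw_l(1+Wx)^{-\xi\zeta_l}\big)_{l\le N}\Big). \tag{A.5}$$

This proves (ii).

The right side of (A.3) involves only coefficients $H_{j'k'}$ with $j'<j$. By Step 1 and induction on $j$, $H_{jk}$ is a polynomial in $\gamma$ of degree at most $j$. The substitution (A.5) can only raise the power of $x$, and it introduces polynomial coefficients in $W$. This proves the claim about $u_{jk}$.

By (A.2),

$$G(0,w_1\mathbf 1)=-\tfrac12\xi m(1+\gamma)\Sigma-\xi^2rw_1(y-mh-w_1\mathbf 1).$$

Only the constant term depends on $\gamma$. Equation (A.3) with $j=1$ therefore gives

$$H_o(x,w_1,0,\dots,0)=w_1+x\big[(1+\gamma)b(\xi)+d_1w_1+d_2w_1^2\big]+O(x^2),$$

and (A.5) gives (4.2).

For fixed $(\rho,\gamma,W)$ with $\xi\notin\mathcal X$, the map $c(W+z_0)\mapsto B$ is composed of a flow, the inverse of $H(x,\cdot)$ and a diagonal scaling. It is a local diffeomorphism, so $\{B_1=0\}$ is null in that fiber. Since $\mathcal X$ is countable, (iv) follows from Fubini's theorem. ∎

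### A.2 Proof of Proposition 2

We use a classical fact about Laplace transforms.

*Let $\sigma$ be a finite signed measure on $[0,M']$, and let $M'<M$. If $\int z^{-\alpha}d\sigma(\alpha)=O(z^{-M})$ as $z\to\infty$, then $\sigma=0$.*

Indeed, $S(q)=\int(\alpha-q)^{-1}d\sigma(\alpha)$ is holomorphic off $[0,M']$. For $\operatorname{Re}q<0$ it equals $\int_1^\infty z^{q-1}\int z^{-\alpha}d\sigma(\alpha)\,dz$, which is holomorphic for $\operatorname{Re}q<M$. So $S$ extends to an entire function that vanishes at infinity, and hence $S=0$. Its expansion at infinity shows that all moments of $\sigma$ vanish, so $\sigma=0$.

*Step 1: isolating one exponent.* Put $n=p+j$ and $\alpha^\circ=n+\xi^\circ k\cdot\zeta$. Consider the exponents $n'+\xi k'\cdot\zeta$ for $(n',k')\in\mathbb N\times\mathbb N^N$. At $\xi=\xi^\circ$, only $(n,k)$ gives the value $\alpha^\circ$. The case $n'\ne n$ is ruled out by $\xi^\circ\notin\mathcal X$, and the case $n'=n$, $k'\neq k$ by isolation.

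The exponents tend to infinity with $n'+|k'|$, locally uniformly in $\xi$. Hence there are $\delta>0$ and an open interval $J_1\ni\xi^\circ$ on which (c) holds and

$$|n+\xi k\cdot\zeta-\alpha^\circ|<\delta,\qquad |n'+\xi k'\cdot\zeta-\alpha^\circ|>2\delta\quad\text{for all }(n',k')\ne(n,k).$$

Let $\mathcal I$ be the finite set of pairs with $n'\ge1$ whose exponent is below $\alpha^\circ+\delta$ on $J_1$.

*Step 2: expansion.* Let $f$ be smooth, with $f'$ compactly supported in the interval $m(J_1)$. By (b), Taylor's formula for $f(Y_z/z)$ around $m$ holds to any order with a uniform remainder. Its terms of positive order vanish unless $\xi\in J_1$. On that set they can be expanded by (c). Integrating and using (a),

$$\int f(m)\,d\nu+\sum_{(n',k')\in\mathcal I}\int_{\{\xi\in J_1\}}z^{-n'-\xi k'\cdot\zeta}A_{n'k'}\,d\nu=O(z^{-\alpha^\circ-2\delta}), \tag{A.6}$$

where

$$A_{n'k'}=\sum_{q=1}^{n'}\frac{f^{(q)}(m)}{q!}\,[x^{n'-q}w^{k'}]\,U^q.$$

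To bound the omitted monomials, note that their sum converges absolutely at some fixed $z_1$, with a uniform bound. From $z_1$ to $z$, each shrinks at least by the factor $(z/z_1)^{-\alpha^\circ-2\delta}$.

*Step 3: inversion.* The left side of (A.6) has the form $\int z^{-\alpha}d\sigma(\alpha)$, with $\sigma$ supported in $[0,\alpha^\circ+\delta]$. So $\sigma=0$. Only the pair $(n,k)$ contributes to $\sigma$ on $(\alpha^\circ-\delta,\alpha^\circ+\delta)$. Since $k\neq0$, the map $\xi\mapsto n+\xi k\cdot\zeta$ is one-to-one. Therefore, as measures on $J_1$,

$$\sum_{q=1}^n\frac{f^{(q)}(m(\xi))}{q!}\,\sigma_q(d\xi)=0,\qquad\text{where }\ \sigma_q(A)=\int_{\{\xi\in A\}}[x^{n-q}w^k]\,U^q\,d\nu.$$

Take an open interval $J\ni\xi^\circ$ with closure in $J_1$. We may choose $f$ to equal $m,m^2,\dots,m^n$ in turn on $m(J)$. This gives $\sigma_1=0$, then $\sigma_2=0$, and so on, on $J$. The case $q=p$ is the claim. ∎

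### A.3 Proof of Theorem 1

Let $\Theta$ be the union of the two supports. Define

$$L(z,\lambda)=\int e^{\lambda\varphi(z,\theta)}d\mu(\theta),\qquad K(\lambda)=\mathbb E\,L(Z,\lambda),$$

and define $\tilde L,\tilde K$ from $\tilde\mu$ in the same way. These functions are entire in $\lambda$. By Proposition 1(i) and compactness, $L$ and $\tilde L$ are analytic in $z>z_0$.

*Step 1: reduction to bounded errors.* Let $\chi,\tilde\chi$ be the characteristic functions of the errors. By continuity, $\chi(\omega)L(z,\mathrm i\omega)=\tilde\chi(\omega)\tilde L(z,\mathrm i\omega)$ on the support of $Z$. Averaging gives

$$\chi(\omega)K(\mathrm i\omega)=\tilde\chi(\omega)\tilde K(\mathrm i\omega). \tag{A.7}$$

Since $\chi\tilde\chi\ne0$ near zero,

$$L(z,\lambda)\tilde K(\lambda)=\tilde L(z,\lambda)K(\lambda) \tag{A.8}$$

for small imaginary $\lambda$ and $z$ in the support of $Z$. That support has a limit point in $(z_0,\infty)$, so (A.8) holds for all $\lambda\in\mathbb C$ and all $z>z_0$. The conclusions about $\tilde\mu$ will be derived from (A.8) alone.

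Both $K$ and $\tilde K$ are moment generating functions of compactly supported distributions, say $P$ and $\tilde P$. Put

$$\nu=\mu\otimes\tilde P-\tilde\mu\otimes P,\qquad Y_z(\theta,\epsilon)=\varphi(z,\theta)+\epsilon.$$

Then (A.8) is condition (a) of Proposition 2. Proposition 1 gives conditions (b) and (c), with $U+\epsilon$ in place of $U$.

*Step 2: conditioning on $\xi$.* Since $Y_z/z\to m$, the variable $\xi$ has the same distribution under $\mu$ and $\tilde\mu$. This distribution gives no mass to $\mathcal X$. Let $\mu_\xi$ and $\tilde\mu_\xi$ be the conditional distributions given $\xi$.

For each $(j,k,p)$ with $k$ isolated, countably many of the neighborhoods in Proposition 2 cover the complement of $\mathcal X$. So its conclusion holds conditionally on almost every $\xi$, for all such triples at once. Multiply by $\lambda^p/p!$ and sum over $p$, which Cauchy's estimates permit. For almost every $\xi$, all $\lambda$, all $j$ and all isolated $k$, we obtain

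$$\tilde K(\lambda)\int[x^jw^k]\,e^{\lambda U}d\mu_\xi=K(\lambda)\int[x^jw^k]\,e^{\lambda U}d\tilde\mu_\xi. \tag{A.9}$$

Every $k=(n,0,\dots,0)$ with $n\ge1$ is isolated. Indeed, $k'\cdot\zeta=nr$ means

$$(n-|k'|)\,r=\sum_{l\ge2}k_l'(\zeta_l-r).$$

Assumption 2 forces $|k'|=n$. Since $\zeta_l>r$ for $l\geq2$, it follows that $k'=k$.

From now on fix $\xi\notin\mathcal X$ for which (A.9) holds and $\mu_\xi(B_1\ne0)=1$. Almost every $\xi$ qualifies. The variables $\gamma$, $W$ and $B$ are bounded on this fiber of $\Theta$.

*Step 3: the error distribution.* Let $\lambda\neq0$ be real and let $n\ge2$ be even. By (4.2),

$$[x^0w_1^n]\,e^{\lambda U}=\frac{(\lambda B_1)^n}{n!}e^{\lambda\eta},$$

$$[x^1w_1^n]\,e^{\lambda U}=\frac{(\lambda B_1)^n}{n!}e^{\lambda\eta}\left[\lambda(1+\gamma)b(\xi)+n(d_1-\xi rW)+\frac{n(n-1)d_2}{\lambda}\right].$$

By (A.9) with $j=0$,

$$\tilde K(\lambda)\int B_1^ne^{\lambda\eta}d\mu_\xi=K(\lambda)\int B_1^ne^{\lambda\eta}d\tilde\mu_\xi>0. \tag{A.10}$$

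Let $\mathbb E_n$ and $\tilde{\mathbb E}_n$ denote expectations under the probability measures proportional to $B_1^ne^{\lambda\eta}\mu_\xi$ and $B_1^ne^{\lambda\eta}\tilde\mu_\xi$. The logarithmic derivative of (A.10) is

$$\frac{d}{d\lambda}\log\frac{K}{\tilde K}=m\big(\mathbb E_nW-\tilde{\mathbb E}_nW\big).$$

Dividing (A.9) with $j=1$ by (A.9) with $j=0$ gives

$$\lambda b(\xi)\big(\mathbb E_n\gamma-\tilde{\mathbb E}_n\gamma\big)=n\,\xi r\big(\mathbb E_nW-\tilde{\mathbb E}_nW\big)=n\,\frac{\xi r}{m}\,\frac{d}{d\lambda}\log\frac K{\tilde K}.$$

The left side is bounded in $n$, because $\gamma$ is bounded. So the derivative is zero. Since $K(0)=\tilde K(0)=1$, we have $K=\tilde K$. By (A.7), $\chi=\tilde\chi$ outside the discrete zero set of $K(\mathrm i\,\cdot)$, and hence everywhere. Thus $P_\varepsilon=\tilde P_\varepsilon$.

*Step 4: the triangular system.* Put $\nu_\xi=\mu_\xi-\tilde\mu_\xi$. Since $K=\tilde K$, (A.9) gives

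$$\int[x^jw^k]\,f(U)\,d\nu_\xi=0 \tag{A.11}$$

for every polynomial $f$, every $j$ and every isolated $k$. Fix an isolated $k$ for which $\kappa:=\prod_l(e_l)_o^{k_l}\neq0$. By Proposition 1(iii),

$$[x^jw^k]\,f(U)=B^k\sum_{q=1}^{j+|k|}f^{(q)}(\eta)\,R_{jq}(\gamma,\eta).$$

Here $R_{jq}$ is a polynomial of degree at most $j$ in $\gamma$, and we have used $W=\eta/m-h_o$. The term $q=j+|k|$ involves only the linear part of $U$, so

$$R_{j,\,j+|k|}=\frac{\kappa\,b(\xi)^j(1+\gamma)^j}{j!\,k!}.$$

Let $\sigma_j$ be the image of the measure $\gamma^jB^k\nu_\xi$ under $\eta$. It has compact support. We show by induction on $j\ge0$ that $\sigma_j=0$.

If $\sigma_{j'}=0$ for all $j'<j$, the lower powers of $\gamma$ contribute nothing to (A.11). What remains is $\int\mathcal Df\,d\sigma_j=0$. Here $\mathcal D$ is a linear differential operator of order $j+|k|$ with polynomial coefficients. Its leading coefficient is the nonzero constant $\kappa b(\xi)^j/(j!k!)$.

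By polynomial approximation, the identity extends to every smooth $f$. The linear equation $\mathcal Df=g$ has a smooth solution on $\mathbb R$ for every smooth $g$. Hence $\sigma_j=0$. We have proved that

$$\int\eta^p\gamma^jB^k\,d\nu_\xi=0\quad\text{for all }p,j\ge0\text{ and all isolated }k\text{ with }\kappa\ne0. \tag{A.12}$$

*Step 5: conclusion.* Apply (A.12) to $k=(n,0,\dots,0)$ for $n\ge1$, where $\kappa=1$. The measure $B_1\nu_\xi$ annihilates every polynomial in the bounded vector $(\eta,\gamma,B_1)$. So the two conditional distributions of this vector agree on $\{B_1\ne0\}$. That set has probability one under $\mu_\xi$, hence also under $\tilde\mu_\xi$, and the two distributions coincide.

Integrate over $\xi$. Since $(\xi,\gamma,\eta)$ determines $(\rho,\gamma,W)$, the theorem follows. ∎

### A.4 Proof of Theorem 2

Under the additional conditions, every $k\neq0$ is isolated and has $\kappa\ne0$. By (A.12), the measure $B_1\nu_\xi$ annihilates every polynomial in $(\eta,\gamma,B)$. As in Step 5, $(\rho,\gamma,W,B)$ has the same distribution under $\mu$ and $\tilde\mu$.

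By Proposition 1(ii), this vector is a one-to-one Borel function of the regular type. Such a function has a Borel inverse on its range, by the Lusin–Souslin theorem. Hence $\mu=\tilde\mu$. ∎

### A.5 Proof of Lemma 1

I use the following standard facts (Achdou et al., 2022; see Soner, 1986, for dynamic programming with state constraints). Each $v_i$ is finite, increasing and concave, and the dynamic programming principle holds. At interior points where $v_i$ is differentiable, $c_i=(v_i')^{-1/\gamma}$ and

$$\rho v_i=\mathcal H_i(a,v_i')+(\Lambda v)_i,\qquad \mathcal H_i(a,p)=\max_{c>0}\{u(c)+p(ra+y_i-c)\}. \tag{A.13}$$

*Part (i).* Let $v^0$ be the value function with no income and no borrowing, so that $(v^0)'(a)=(ma)^{-\gamma}$. Then

$$v^0(a+\ell)\le v_i(a)\le v^0(a+h_i). \tag{A.14}$$

The first inequality holds because $y_i-r\ell>0$. For the second, the mean of any feasible consumption plan has present value at most $a+h_i$, and Jensen's inequality applies.

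Compare the one-sided derivatives of $v_i$ at $a$ with its difference quotients over $[a-\sqrt a,a]$ and $[a,a+\sqrt a]$. By concavity and (A.14), both derivatives equal $(ma)^{-\gamma}(1+o(1))$, uniformly on $\mathcal K$.

Since $m>r$, for large $a$ they lie in the interval where $\partial_p\mathcal H_i=ra+y_i-p^{-1/\gamma}$ is negative. Both satisfy (A.13), by taking limits from points of differentiability, so they are equal. Solving (A.13) for $v_i'$ shows that $v$ satisfies an analytic differential equation for large $a$. Differentiating (A.13) gives (1.1), with $s_i<0$ and $c_i(a)/a\to m$ uniformly on $\mathcal K$.

For large $z_0$ the parameters therefore generate types. These uniform bounds pass to limits of solutions, so the closure of this set of types is a compact subset of $\mathcal O$.

*Part (ii).* Let $\ell<\ell^+<\min_iy_i/r$, and mark objects for the looser limit with a plus sign. We first show that $D:=v^+-v$ is strictly positive.

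Fix $(a,i)$ and take any plan that is feasible for $\ell$. Add $\delta\le1$ to consumption on $[0,1]$, leave consumption unchanged until a date $T>1$, and reoptimize at $T$ under $\ell^+$. This is feasible if $\delta e^{rT}\le(\ell^+-\ell)/2$.

The budget bounds $\int_0^1c_t\,dt$ by a constant $M$. By convexity of $u'$, the initial gain is at least $\delta e^{-\rho}u'(M+1)$. By concavity, $v^+$ has a finite Lipschitz constant $M^+$ on $[-(\ell+\ell^+)/2,\infty)$. Since $v^+\ge v$, the discounted loss at $T$ is at most $\delta M^+e^{(r-\rho)T}$. For $T$ large and then $\delta$ small, the net gain has a positive lower bound that does not depend on the plan. Hence $D>0$.

Subtract the two versions of (A.13). By the mean value theorem and Step 2 of Appendix A.1,

$$((\rho-\Lambda)D)_i=(-a/\xi+O(1))\,D_i'.$$

Let $\bar D$ be the average of $D$ under the stationary distribution of $\Lambda$. Positivity gives $|D|=O(\bar D)$, so

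$$a\bar D'=-(\xi\rho+O(1/a))\,\bar D.$$

Thus $a^{\xi\rho+1}\bar D'(a)$ has a strictly negative limit.

On the other hand, (A.4) and $\zeta_l>r$ for $l\ge2$ give $c_i^+-c_i=(B_1^+-B_1+o(1))\,a^{-\xi r}$. Since $\xi\rho=\xi r+\gamma$,

$$D_i'=(c_i^+)^{-\gamma}-c_i^{-\gamma}=-\gamma m^{-\gamma-1}\big(B_1^+-B_1+o(1)\big)\,a^{-\xi\rho-1}.$$

Comparing the two expressions yields $B_1^+>B_1$.

*Part (iii).* The condition says that $\xi r<1$. Then (A.4) gives $V_i=(B_1+o(1))a^{-\xi r}$. By (A.14), the function $v^0(a+h_i)-v_i(a)$ is nonnegative and tends to zero. Its derivative is

$$\gamma m^{-\gamma-1}(B_1+o(1))\,a^{-\xi\rho-1}.$$

Hence $B_1\le0$. The same holds for a slightly larger limit $\ell^+$, so $B_1<B_1^+\le0$ by (ii). ∎

### A.6 Proof of Corollary 1

Since $\xi$ has no atoms, $\xi\notin\mathcal X$ almost surely. By Lemma 1(ii), for each such $(\rho,\gamma)$ at most one value of $\ell$ gives $B_1=0$. So the true distribution is regular under (a). Under (b) it is regular by Lemma 1(iii).

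Theorem 1 identifies $P_\varepsilon$ and the distribution of $(\rho,\gamma,W,B_1)$. By Lemma 1(ii), this vector is a one-to-one Borel function of $(\rho,\gamma,W,\ell)$ on $\{\xi\notin\mathcal X\}$. The conclusion follows as in Appendix A.4. ∎

### A.7 Proof of Theorem 3

The functions $e^{\mathrm i\omega C+\mathrm i\tau Z}$ and $e^{\mathrm i\omega\varphi(Z,\theta)+\mathrm i\tau Z}$ are bounded, and continuous in $(\omega,\tau,\theta)$ on a compact set. By the uniform law of large numbers, the criterion (5.1) converges almost surely to its population version, uniformly in $\tilde\mu$. Both versions are weakly continuous on the compact set of probability measures on $\Theta$, and the population version vanishes at $\mu$. So it also vanishes at every weak limit point $\tilde\mu$ of $\hat\mu$.

For such a $\tilde\mu$ and small $\omega$, divide by $\chi(\omega)$ to obtain

$$\mathbb E\Big[e^{\mathrm i\tau Z}\big(L(Z,\mathrm i\omega)\tilde K(\mathrm i\omega)-\tilde L(Z,\mathrm i\omega)K(\mathrm i\omega)\big)\Big]=0,\qquad|\tau|\le1.$$

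Since $Z$ is bounded, this extends to all $\tau$. The expression in parentheses therefore vanishes on the support of $Z$, which gives (A.8). Appendices A.3 and A.4 derive their conclusions about $\tilde\mu$ from (A.8) alone. Hence every limit point has the true distribution of $(\rho,\gamma,W)$, and under the conditions of Theorem 2 it equals $\mu$. ∎
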